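# Exact rates for strongly-consistent quantile intervals under mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile intervals of Gilat and Hill, designed for iid data, are shown to be strongly consistent for every stationary $\rho$-mixing sequence, however slowly it mixes. On that class their rates $n^{\varepsilon-1/2}$, which hold almost surely at almost every level, cannot be improved by any method. For $\phi$-mixing sequences the exact rates are $n^{-1/2}\exp(\varepsilon\sqrt{\log n})$, and no intervals are strongly consistent for all absolutely regular sequences. The proof includes the sharp bound $n\exp(o(\sqrt{\log n}))$ for the variance of the partial sums of a bounded stationary $\phi$-mixing sequence.

*Keywords:* Quantile intervals; Strongly-consistent estimators; Order statistics; Lower bounds; Mixing sequences; Variance of partial sums

## 1. Introduction

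Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary real sequence with an arbitrary unknown marginal distribution $F$. The problem considered here is how tightly the observations $X_1,\dots,X_n$ can enclose the quantile interval $I_\beta(F)=[q_F(\beta),Q_F(\beta)]$, where $0<\beta<1$ and

$$q_F(\beta)=\inf\{x:F(x)\ge\beta\},\qquad Q_F(\beta)=\sup\{x:F(x)\le\beta\}.$$

An *interval estimator* $I_{\beta,n}$ is any compact interval whose endpoints are Borel functions of $(\beta,X_1,\dots,X_n)$. Following Gilat and Hill (1996), it is *strongly consistent* if, as sets,

$$\liminf_n I_{\beta,n}=\limsup_n I_{\beta,n}=I_\beta(F)\quad\text{a.s.}\tag{1}$$

Write $X_{1:n}\le\dots\le X_{n:n}$ for the order statistics, $F_n$ for the empirical distribution, and $\lambda$ for Lebesgue measure. For $0<u\le1$ put

$$I_{\beta,n}(u)=[X_{\lceil nx\rceil:n},\,X_{\lfloor ny\rfloor+1:n}],\tag{2}$$

where $x,y\in(0,1)$ solve

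$$x+\tfrac12ux(1-x)=\beta=y-\tfrac12uy(1-y).$$

The Gilat–Hill intervals are $I^*_{\beta,n}=I_{\beta,n}(n^{2-\gamma})$ with $2<\gamma<\frac52$. For iid data they satisfy (1), and $\lambda(I^*_{\beta,n}\Delta I_\beta(F))=O(n^{2-\gamma})$ a.s. for almost every $\beta$.

For iid data this rate is not the best one. The right order is $(n^{-1}\log\log n)^{1/2}$. See Darling and Robbins (1967) and Howard and Ramdas (2022) for constructions, and Farrell (1964) and Duchi and Haque (2024) for lower bounds. This note shows that the extra width of $I^*_{\beta,n}$ is exactly what is needed to dispense with independence in favor of $\rho$-mixing, and it finds the corresponding width for $\phi$-mixing.

Consider the past $(X_t)_{t\le0}$ and the future $(X_t)_{t\ge k}$, and let

- $\rho(k)$ be the supremum of the correlations between square-integrable functions of the past and of the future;
- $\tau(k)$ be the total variation distance between their joint law and the product of their laws;
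- $\phi(k)$ be the supremum of $|P(B\mid A)-P(B)|$ over past events $A$ with $P(A)>0$ and future events $B$.

The sequence is *$\rho$-mixing*, *absolutely regular* or *$\phi$-mixing* if the respective coefficient tends to zero. Since $\tau\le\phi$ and $\rho\le2\sqrt\phi$, the third condition implies the other two (see Bradley, 2005). No rate of decay is assumed here. In contrast, almost sure rates for sample quantiles of mixing sequences are usually derived from a mixing rate together with smoothness of $F$ (e.g., Sen, 1972; Wendler, 2011).

The problem is closely tied to the growth of variances. Ibragimov (1962, 1975) showed that under $\phi$- or $\rho$-mixing the variance of the $n$th partial sum, if it tends to infinity, is $n$ times a slowly varying function. That function converges when $\sum_j\rho(2^j)<\infty$ (see Bradley, 1981), and in general it can be bounded in terms of the mixing rate (see Peligrad, 1982; Matsui, 2026). Theorem 2 below determines how large it can be for bounded $\phi$-mixing sequences when no rate is given.

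**Definition.** A positive sequence $(r_n)$ is *attainable* on a class of stationary sequences if there are interval estimators which, for every member of the class, satisfy (1) for all $\beta\in(0,1)$ and

$$\lambda(I_{\beta,n}\Delta I_\beta(F))=O(r_n)\quad\text{a.s., for almost every }\beta.$$

The implied constant may depend on the process, on $\beta$ and on the sample path. The estimators need not be order statistics, and they may use the time order of the data.

## 2. Main theorems and examples

**Theorem 1.** *Let $(r_n)$ be any positive sequence.*

(i) *It is attainable on the stationary $\rho$-mixing sequences if and only if, for some $\varepsilon>0$,*
$$r_n\ge n^{\varepsilon-1/2}\quad\text{for all large }n.$$
*The intervals $I^*_{\beta,n}$ attain $n^{2-\gamma}$ on this class.*

(ii) *It is attainable on the stationary $\phi$-mixing sequences if and only if, for some $\varepsilon>0$,*
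$$r_n\ge n^{-1/2}\exp(\varepsilon\sqrt{\log n})\quad\text{for all large }n.$$
*The same criterion holds on the larger class of stationary sequences that are both $\rho$-mixing and absolutely regular.*

(iii) *For each $\beta\in(0,1)$, no interval estimators satisfy* (1) *for all stationary absolutely regular sequences.*

**Remarks.** Every attainable rate in (i) and (ii) is attained by intervals of the form (2), which are permutation-invariant, sample-ranged and equivariant under increasing linear maps. These requirements therefore cost nothing in rate. The lower bounds in (i) and (ii) apply even to point estimators, and they hold almost surely at almost every level (Lemma 4.3). The one in (i) uses only Gaussian sequences.

For the second theorem, let
$$\sigma_n^2=\sup_f\operatorname{Var}\big(f(X_1)+\dots+f(X_n)\big),$$
where the supremum is over all Borel $f:\mathbb R\to[0,1]$.

**Theorem 2.** (i) *If $X$ is stationary, $\rho$-mixing and absolutely regular (in particular, if it is stationary and $\phi$-mixing), then*
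$$\sigma_n^2\le n\exp\big(o(\sqrt{\log n})\big).$$

(ii) *For every sequence $g_n=o(\sqrt{\log n})$ there is a stationary $\phi$-mixing sequence $(B_t)$ with values $\pm1$ such that $\operatorname{Var}(B_1+\dots+B_n)\ge ne^{g_n}$ for infinitely many $n$.*

**Example 2.1.** The rate $n^{-0.49}$ is attainable under $\rho$-mixing. The rate $n^{-1/2}\exp((\log n)^{2/3})$ is attainable under $\phi$-mixing but not under $\rho$-mixing. No rate $n^{-1/2}(\log n)^A$ is attainable under either condition.

The following standard fact (Bradley, 2005, Section 5) will be used repeatedly. Suppose $Y^1,Y^2,\dots$ are independent stationary sequences with coefficients $\rho_i,\tau_i,\phi_i$, and $X_t$ is a fixed Borel function of $(Y^1_t,Y^2_t,\dots)$. Then

$$\rho(k)\le\sup_i\rho_i(k),\qquad \tau(k)\le\sum_i\tau_i(k),\qquad \phi(k)\le\sum_i\phi_i(k).\tag{3}$$

The next example proves Theorem 1(iii). It uses a diagonal argument of the kind familiar for ergodic processes (cf. Ornstein and Weiss, 1990).

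**Example 2.2.** Fix $\beta$, and suppose that $I_{\beta,n}$ satisfies (1) for every stationary absolutely regular sequence. Let $\varepsilon_i=(1-\beta)2^{-i-1}$ for $i\ge1$. Let $Z^i$ be the stationary Markov chain with Bernoulli$(\varepsilon_i)$ marginal which, at each step, is redrawn from that marginal with probability $\pi_i>0$ and otherwise stays put. Let $\omega_t$ be iid uniform on $(0,1)$, with all these sequences independent. For $1\le k\le\infty$ set

$$X^{(k)}_t=\omega_t+\sup_{i\le k}Z^i_t.$$

Since $\tau_i(l)=2\varepsilon_i(1-\varepsilon_i)(1-\pi_i)^l$, each $X^{(k)}$ is absolutely regular by (3). Its unique $\beta$-quantile is $q_k=\beta/\prod_{i\le k}(1-\varepsilon_i)$. This does not depend on the $\pi_i$, and $q_k<q_\infty<1$ for finite $k$.

Take $\pi_1=n_0=1$. Given $\pi_1,\dots,\pi_k$, use (1) to choose $n_k>n_{k-1}$ with
$$P\big(q_\infty\in I_{\beta,n_k}(X^{(k)})\big)\le2^{-k},$$
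and put $\pi_{k+1}=1/n_k$. The first $n_k$ terms of $X^{(k)}$ and $X^{(\infty)}$ differ with probability at most $\sum_{i>k}\varepsilon_i(1+n_k\pi_i)\le2^{-k}$. By Borel–Cantelli, almost surely $q_\infty\notin I_{\beta,n_k}(X^{(\infty)})$ for all large $k$. This contradicts (1).

## 3. Proof of the upper bounds

In this section $X$ is $\rho$-mixing. Fix a Borel $f:\mathbb R\to[0,1]$. To avoid degenerate variances, take iid fair signs $\zeta_t$ independent of $X$ and put

$$Y_t=f(X_t)-Ef(X_t)+\zeta_t,\qquad S_n=Y_1+\dots+Y_n,\qquad s_j=\|S_{2^j}\|_2.$$

By (3), the mixing coefficients of $Y$ are at most those of $X$. Also $|Y_t|\le2$ and $\|S_n\|_2^2=n+\operatorname{Var}\sum_{t=1}^nf(X_t)$, so $2^{j/2}\le s_j\le2^{j+1}$.

Let $\theta$ be the shift, and note that $|S_n\circ\theta^k-S_n|\le4k$. Define

$$V_j=S_{2^j}/s_j,\qquad U_j=V_j\circ\theta^{-2^j},\qquad d_j=EU_jV_j.$$

Thus $U_j$ and $V_j$ are the normalized sums over the blocks of length $2^j$ on either side of the origin, and

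$$s_{j+1}^2=2(1+d_j)s_j^2.\tag{4}$$

Constants $C$ may depend on the sequence $\rho(\cdot)$, but never on $f$. The first lemma is a uniform version of Ibragimov's doubling estimates.

**Lemma 3.1.** (i) *$d_j\to0$ uniformly in $f$.*

(ii) *$\|S_m\|_4\le C2^{-(j-l)/4}s_j$ whenever $m\le2^l$ and $l\le j$.*

**Proof.** Shifting $V_j$ by $k$ gives $|d_j|\le\rho(k)+4k2^{-j/2}$ for every $k$, which proves (i).

For (ii), fix $k$ with $\rho(k)\le28^{-2}$. Put $\kappa_j=\|V_j\|_4$, $A=U_j$ and $B=V_j\circ\theta^k$. Then $EA^2B^2\le1+\rho(k)\kappa_j^4$. Applying Cauchy–Schwarz to the mixed terms,

$$E(A+B)^4\le2\kappa_j^4+14\kappa_j^2(EA^2B^2)^{1/2}\le\tfrac52\kappa_j^4+14\kappa_j^2\le3\kappa_j^4+98.$$

Hence
$$\sqrt{2(1+d_j)}\,\kappa_{j+1}\le3^{1/4}\kappa_j+4+4k.$$
Since $3^{1/4}<\sqrt2$, part (i) and the trivial bound $\kappa_j\le2^{1+j/2}$ give $\sup_j\kappa_j\le C$.

By (i) and (4), $s_i\le C2^{-(j-i)/4}s_j$ for $i\le j$. Expanding $m$ in base two gives $\|S_m\|_4\le\sum_{i\le l}\kappa_is_i$, and (ii) follows. $\square$

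The next lemma says that distant scales are almost uncorrelated, even though all the blocks touch the origin.

**Lemma 3.2.** *If $(Z_j)$ is any one of the sequences $(U_j)$, $(V_j)$, $(U_jV_j)$, then*
$$|\operatorname{Cov}(Z_i,Z_j)|\le C2^{-|i-j|/8}.$$

**Proof.** By Lemma 3.1, $\|Z_j\|_2\le C$, so it may be assumed that $j\ge i+2$. Let $l=\lfloor(i+j)/2\rfloor$. A shift by $t$ changes a block sum by two sums of length $t$. Lemma 3.1(ii) and Hölder's inequality therefore give

$$\|Z_j\circ\theta^t-Z_j\|_2\le C2^{-(j-l)/4},\qquad0\le t<2^l.\tag{5}$$

The variables $G_u=Z_i\circ\theta^{u2^{i+1}}-EZ_i$ depend on consecutive disjoint blocks. Put $h_p=\|G_1+\dots+G_{2^p}\|_2$, and fix $k$ with $\rho(k)\le\frac14$. Shifting the second half of a sum by $k$ terms gives $h_{p+1}\le\sqrt{5/2}\,h_p+2kh_0$, so $h_p\le C2^{3p/4}$.

Let $\bar Z=2^{-l}\sum_{0\le t<2^l}(Z_i\circ\theta^t-EZ_i)$. Splitting $t$ into residue classes modulo $2^{i+1}$ gives

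$$\|\bar Z\|_2\le2^{i+1-l}h_{l-i-1}\le C2^{-(l-i)/4}.\tag{6}$$

By stationarity,

$$\operatorname{Cov}(Z_i,Z_j)=E\bar ZZ_j+2^{-l}\sum_{0\le t<2^l}\operatorname{Cov}\big(Z_i\circ\theta^t,\;Z_j\circ\theta^t-Z_j\big).$$

Now apply (5) and (6). $\square$

**Proof of Theorem 2(i).** Let $J=\lceil\log_2n\rceil$. By Lemma 3.1(ii) and (4),

$$\|S_n\|_2^2\le Cs_J^2\le Cn\exp\Big(\sum_{j<J}d_j\Big).\tag{7}$$

Fix $k$ with $\tau(k)\le\frac12$, and put
$$T=\sum_{j<J}U_j\,(V_j\circ\theta^k).$$
Then $\|T-\sum_{j<J}U_jV_j\|_2\le\sum_j4k2^{-j/2}\le14k$. Together with Lemma 3.2 this gives

$$\Big|ET-\sum_{j<J}d_j\Big|\le14k,\qquad\|T-ET\|_2\le C\sqrt J+14k.$$

Let $T^*=\sum_{j<J}U_jV_j^*$, where $(V_j^*)$ is a copy of $(V_j)$ independent of $(U_j)$. Then $ET^*=0$, and by Lemma 3.2,
$$\|T^*\|_2^2=\sum_{i,j<J}E(U_iU_j)\,E(V_iV_j)\le CJ.$$

By the definition of $\tau$, the laws of $T$ and $T^*$ can be coupled so that $P(T\ne T^*)\le\tau(k)$. The variable $D=T-ET-T^*$ has mean zero and equals $-ET$ on $\{T=T^*\}$. Therefore
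$$(1-\tau(k))\,|ET|\le E\big(|D|;\,T\ne T^*\big)\le\sqrt{\tau(k)}\,\|D\|_2.$$

It follows that
$$\sum_{j<J}d_j\le C\sqrt{\tau(k)J}+Ck,$$
with $C$ independent of $f$ and $k$. Insert this in (7), take the supremum over $f$, and use $\tau(k)\to0$. $\square$

**Remark.** Under $\rho$-mixing alone, (7) and Lemma 3.1(i) give the classical bound $\sigma_n^2\le n^{1+o(1)}$. The scale $\exp\sqrt{\log n}$ is suggested by the Ibragimov–Solev spectral criterion for absolute regularity of Gaussian sequences (Ibragimov and Rozanov, 1978, Chapter IV).

**Proof of sufficiency in Theorem 1(i) and (ii).** In case (i) let $u_n=n^{\varepsilon-1/2}$, with $0<\varepsilon<\frac12$. In case (ii) let $u_n=\min\{1,n^{-1/2}\exp(\varepsilon\sqrt{\log n})\}$, and let $X$ be absolutely regular as well. It suffices to show that $I_{\beta,n}(u_n)$ attains $(u_n)$.

Put $w_j=2^{j/2}u_{2^j}$. In both cases $\sum_jj^2/w_j<\infty$, and the variance bounds give
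$$\max_{i\le j}2^{-i/2}\sigma_{2^i}=O(w_j^{1/2}).$$

Let $H_j$ be any nonrandom half-lines, and let $M_j=\max_{n\le2^j}n|F_n(H_j)-F(H_j)|$. Each initial segment of $\{1,\dots,2^j\}$ is a disjoint union of dyadic blocks, at most one of each length. There are $2^{j-i}$ such blocks of length $2^i$, so

$$\|M_j\|_2\le\sum_{i\le j}2^{(j-i)/2}\sigma_{2^i}=O\big(j2^{j/2}w_j^{1/2}\big).$$

Thus $\sum_jE\big(M_j/(2^ju_{2^j})\big)^2<\infty$. With $j=\lceil\log_2n\rceil$, one has $u_n/2\le u_{2^j}\le u_n$ for large $n$. Hence

$$F_n(H_j)-F(H_j)=o(u_n)\quad\text{a.s.}\tag{8}$$

Write $I_{\beta,n}(u_n)=[X_{k:n},X_{l:n}]$. By the equations for $x$ and $y$, both $\beta-k/n$ and $l/n-\beta$ are asymptotic to $\frac12\beta(1-\beta)u_n$. Apply (8) to $(-\infty,q_F(\beta)]$, whose mass is at least $\beta$, and to $(-\infty,q_F(\beta-u_{2^j}))$, whose mass is at most $\beta-u_n/2$. This shows that, almost surely for all large $n$,

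$$q_F(\beta-u_n)\le X_{k:n}\le q_F(\beta).$$

Symmetrically, $Q_F(\beta)\le X_{l:n}\le Q_F(\beta+u_n)$.

Since $q_F$ is left-continuous and $Q_F$ is right-continuous, (1) follows. At almost every $\beta$ the monotone function $q_F$ has a finite derivative. At such $\beta$ the length of the interval is eventually at most $q_F(\beta+2u_n)-q_F(\beta-u_n)=O(u_n)$. $\square$

## 4. Proof of the lower bounds

As is customary for mixing counterexamples (see Bradley, 2007), the sequences are assembled from independent components. Each component has a past and a future that are almost independent. Its mean is much larger than $n^{-1/2}$, yet $n$ observations barely reveal the sign of that mean.

Both kinds of component use the coefficients of fractional differencing (Hosking, 1981). For $0<\delta\le\frac14$ write

$$1-(1-z)^\delta=\sum_{k\ge1}a_kz^k,\qquad(1-z)^{-\delta}=\sum_{j\ge0}b_jz^j.$$

These coefficients are positive, $b_0=1$, and for $j,k\ge1$,

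$$ka_k=\delta\prod_{i=1}^{k-1}\Big(1-\frac\delta i\Big)\le\delta k^{-\delta},\qquad jb_j=\delta\prod_{i=1}^{j-1}\Big(1+\frac\delta i\Big)\le2\delta j^\delta.\tag{9}$$

For a sequence $Y$, let $D_n(Y)$ be the total variation distance between the laws of $(Y_1,\dots,Y_n)$ and $(-Y_1,\dots,-Y_n)$. Below, $\|\cdot\|$ denotes the $\ell^2$ norm or the corresponding operator norm.

**Lemma 4.1.** *For $0<\varepsilon\le\frac18$ and $n\ge2$ there is a stationary Gaussian $\rho$-mixing sequence $Y$, with variance in $[1,2]$, such that*
$$\rho(1)\le4\varepsilon,\qquad D_n(Y)\le4\varepsilon,\qquad EY_0=\varepsilon n^{\varepsilon-1/2}.$$

**Proof.** Let $\delta=\varepsilon$, $c=1-1/n$ and $\mu=\varepsilon n^{\varepsilon-1/2}$. With $\xi_t$ iid standard normal, put
$$Y_t=\mu+\sum_{j\ge0}b_jc^j\xi_{t-j}.$$
The variance bound follows from (9). The spectral density with respect to normalized measure on the unit circle is $|G|^2$, where $G(z)=(1-cz)^{-\delta}$. By Kolmogorov and Rozanov (1960), a Gaussian sequence with a continuous positive spectral density is $\rho$-mixing, and its coefficient $\rho(1)$ may be computed from linear combinations alone.

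The bound on $\rho(1)$ uses the argument of Helson and Szegő (1960). The covariance of finite linear combinations from the future and the past is $\int p\bar q\,|G|^2$, where $p\bar q$ is a polynomial in $z$ vanishing at $0$. In particular $\int p\bar q\,G^2=0$. Since $|\arg G^2|\le\pi\delta$, one has $\big||G|^2-G^2\big|\le\pi\delta|G|^2$. Cauchy–Schwarz now gives $\rho(1)\le\pi\delta$.

Next let $m_t=\mu$ for $|t|\le n$ and $m_t=0$ for $|t|\ge2n$, with linear interpolation in between. Then
$$\sum_tm_t^2\le4n\mu^2,\qquad\sum_t(m_t-cm_{t-1})^2\le4n\mu^2(2/n)^2.$$
Let $\eta$ be the sequence with Fourier transform $\hat m/G$. By Hölder's inequality,
$$\|\eta\|^2=\int|1-cz|^{2\delta}|\hat m|^2\le4n\mu^2(2/n)^{2\delta}\le16\varepsilon^2.$$

The filter $(b_jc^j)$ maps $\eta$ to $m$. Applied to $\xi+\eta$ and $\xi-\eta$, it therefore produces the laws of $Y$ and $-Y$ at times $1,\dots,n$. The laws of $\xi\pm\eta$ have relative entropy $2\|\eta\|^2$, so Pinsker's inequality gives $D_n(Y)\le\|\eta\|$. $\square$

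For $\phi$-mixing, every past must have a small effect on the future, including very atypical pasts. This is arranged by storing the whole influence of the past in one vector and projecting that vector onto a small ball.

**Lemma 4.2.** *For $0<\varepsilon\le\frac18$ and all sufficiently large $n$ there is a stationary $\phi$-mixing sequence $Y$, with values $\pm1$, such that*
$$\phi(1)\le2\varepsilon,\qquad D_n(Y)\le4\varepsilon,\qquad\frac{\varepsilon}{2\sqrt n}\exp\Big(\frac{\varepsilon\sqrt{\log n}}{100}\Big)\le EY_0\le\frac14.$$

**Proof.** *Construction.* Put
$$\delta=\frac{\varepsilon}{100\sqrt{\log n}},\qquad h=\frac{\varepsilon}{\sqrt n},\qquad a=(a_1,a_2,\dots)\in\ell^2.$$
Let $L$ be the left shift on $\ell^2$, so that $(Lw)(k)=w(k+1)$. Let $\Pi$ be the nearest-point projection onto the ball $\{w:\|w\|\le\varepsilon\}$.

Define a Markov chain $W_t$ in this ball, with outputs $Y_t$, as follows. Given the history, $Y_t=\pm1$ has mean $h+W_t(1)$, which lies in $[-\frac14,\frac14]$. Independently, a *reset* occurs with probability $1/n$, and in that case $W_{t+1}=0$. Otherwise

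$$W_{t+1}=\Pi(LW_t+Y_ta).\tag{10}$$

Drive this rule by a two-sided iid sequence, computing each $W_t$ from the most recent reset. The result is stationary, and $EY_0\le\frac14$. A reset erases the past, so $\phi(k)\le(1-1/n)^{k-1}$.

*The effect of the past.* Run the recursion from two states $W_1,W_1'$ in the ball, with the same arbitrary outputs and resets. Since $\Pi$ is nonexpansive,
$$\|W_{t+1}-W'_{t+1}\|^2\le\|L(W_t-W_t')\|^2=\|W_t-W_t'\|^2-\big(W_t(1)-W_t'(1)\big)^2.$$
Summing over $t$,

$$\sum_{t\ge1}\big(W_t(1)-W'_t(1)\big)^2\le4\varepsilon^2.\tag{11}$$

For laws on $\{\pm1\}$ with means $m,m'\in[-\frac14,\frac14]$, the relative entropy is at most $(m-m')^2/(1-m'^2)\le2(m-m')^2$. Apply the chain rule to the sequence of outputs and resets, and then Pinsker's inequality. By (11), the laws of the entire future from any two initial states are within $2\varepsilon$ in total variation. The conditional and unconditional laws of the future are both mixtures of such laws. Hence $\phi(1)\le2\varepsilon$.

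Since $\Pi$ is odd, $(-W,-Y)$ obeys the same rule with $-h$ in place of $h$. Along any path of length $n$, from any two initial states, the vectors of conditional means under $h$ and $-h$ differ in norm by at most $2\varepsilon+2h\sqrt n=4\varepsilon$. The same argument gives $D_n(Y)\le4\varepsilon$.

*Linearization.* It remains to bound the mean from below. Let $(\tilde W_t,\tilde Y_t)_{t\ge1}$ follow (10) from $\tilde W_1=0$ with no resets. Conditioning on the time of the last reset gives

$$EY_0=\sum_{t\ge1}p_t\,E\tilde Y_t,\qquad p_t=\frac1n\Big(1-\frac1n\Big)^{t-1}.\tag{12}$$

The variables $\xi_t=\tilde Y_t-h-\tilde W_t(1)$ are martingale differences. Define

$$Y_t^\circ=\sum_{u=1}^tb_{t-u}(h+\xi_u),\qquad W_1^\circ=0,\qquad W_{t+1}^\circ=LW_t^\circ+Y_t^\circ a.$$

The identity $(1-\sum a_kz^k)\sum b_jz^j=1$ shows that $Y_t^\circ=h+W_t^\circ(1)+\xi_t$. By induction, $(W_t^\circ,Y_t^\circ)=(\tilde W_t,\tilde Y_t)$ as long as $W^\circ$ has not left the ball.

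Substitution gives
$$W_{t+1}^\circ(k)=\sum_{j=1}^tH_{kj}(h+\xi_{t+1-j}),$$
where

$$H_{kj}=\sum_{i=0}^{j-1}b_ia_{k+j-1-i}=\frac{(jb_j)(ka_k)}{\delta\,(j+k-1)}.$$

The closed form holds for $j=1$. It follows in general by induction from $H_{k,j+1}=H_{k+1,j}+b_ja_k$, using $(j+1)b_{j+1}=(j+\delta)b_j$ and $(k+1)a_{k+1}=(k-\delta)a_k$.

By (9), $0\le H_{kj}\le2\delta K_{kj}$, where $K_{kj}=\max(j,k)^{-3/4}\min(j,k)^{-1/4}$. Comparison with integrals gives
$$\sum_jK_{kj}\,j^{-1/2}\le8k^{-1/2},\qquad\sum_kK_{kj}^2\le4/j.$$
Let $\Sigma_t$ be the Gram matrix of the first $t$ columns of $H$. The first inequality, through Schur's test, and the second, through summation, yield

$$\|\Sigma_t\|^{1/2}\le16\delta,\qquad\operatorname{tr}\Sigma_t\le16\delta^2(1+\log t).\tag{13}$$

*The projection is rarely used.* Conditionally on the history, each $\xi_u$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, $\xi=(\xi_t,\dots,\xi_1)$ satisfies $Ee^{\langle x,\xi\rangle}\le e^{\|x\|^2/2}$ for all $x\in\mathbb R^t$. For any such vector, any positive semidefinite $\Sigma$ and any $s>0$, Hsu, Kakade and Zhang (2012) proved that

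$$P\Big(\xi^\top\Sigma\xi>\operatorname{tr}\Sigma+2\sqrt{s\operatorname{tr}(\Sigma^2)}+2s\|\Sigma\|\Big)\le e^{-s}.$$

The threshold here is at most $\big(\sqrt{\operatorname{tr}\Sigma}+\sqrt{2s\|\Sigma\|}\big)^2$.

Take $s=6\log n$ and $M=\lceil4n\log n\rceil$. For large $n$ and each $t\le M$, (13) shows that with probability at least $1-n^{-6}$,

$$\|W_{t+1}^\circ\|\le16\delta h\sqrt M+4\delta\sqrt{1+\log M}+16\delta\sqrt{12\log n}\le67\,\delta\sqrt{\log n}<\varepsilon.$$

Hence $\tilde Y_t=Y_t^\circ$ for all $t\le M$, except on an event of probability at most $Mn^{-6}$. Since $b_j\le1$, always $|\tilde Y_t-Y_t^\circ|\le4t$. Replacing $\tilde Y_t$ by $Y_t^\circ$ in (12) therefore changes the sum by at most
$$4nMn^{-6}+4(M+n)(1-1/n)^M=O(n^{-2}).$$

Finally,
$$\sum_{t\ge1}p_t\,EY_t^\circ=h\sum_{j\ge0}b_j(1-1/n)^j=hn^\delta=\frac{\varepsilon}{\sqrt n}\exp\Big(\frac{\varepsilon\sqrt{\log n}}{100}\Big).\qquad\square$$

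**Lemma 4.3.** *Let $T_{\beta,n}$ be any real Borel functions of $(\beta,X_1,\dots,X_n)$. If $(r_n)$ fails the condition in Theorem* 1(i)*, there is a stationary Gaussian $\rho$-mixing sequence with positive variance for which*

$$\limsup_{n\to\infty}\frac{|T_{\beta,n}-q_F(\beta)|}{r_n}=\infty\quad\text{a.s., for almost every }\beta.\tag{14}$$

*If $(r_n)$ fails the condition in Theorem* 1(ii)*, then* (14) *holds for a stationary $\phi$-mixing sequence with values in $[-1,1]$ whose marginal density there lies between $\frac38$ and $\frac58$.*

**Proof.** Let $\varepsilon_i=2^{-i-2}$ for $i\ge1$. Let $Y^i$ be given by Lemma 4.1 in the first case, and by Lemma 4.2 in the second, with parameters $(\varepsilon_i,n_i)$. Write $\mu_i=EY_0^i$. The condition on $(r_n)$ fails for every $\varepsilon>0$, so $n_1<n_2<\cdots$ can be chosen with

$$2^{-i}\mu_i\ge i\,r_{n_i}.\tag{15}$$

Construct independent pairs $(Y^{i,+},Y^{i,-})$ such that $Y^{i,\pm}$ has the law of $\pm Y^i$, and the two agree at times $1,\dots,n_i$ with probability at least $1-4\varepsilon_i$. For a sequence of signs $v=(v_i)$, put $m(v)=\sum_i2^{-i}v_i\mu_i$.

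In the first case let
$$X_t^v=\sum_i2^{-i}Y_t^{i,v_i}.$$
This sequence is Gaussian, with mean $m(v)$ and a variance that does not depend on $v$. It is $\rho$-mixing by (3), because each component is $\rho$-mixing and $\rho_i(1)\to0$.

In the second case let $N_t$ be iid with $P(N_t=i)=2^{-i}$, and let $\omega_t$ be iid uniform on $(0,1)$, independently of each other and of the pairs. Put
$$B_t^v=Y_t^{N_t,\,v_{N_t}},\qquad X_t^v=B_t^v\,\omega_t.$$
These sequences are $\phi$-mixing by (3) and dominated convergence, since $\sum_i\phi_i(1)<\infty$. The marginal distribution function of $X^v$ on $[-1,1]$ is
$$\tfrac12(1+x)-\tfrac12m(v)(1-|x|),\qquad|m(v)|\le\tfrac14.$$

Fix $\beta$, let $q(v)$ be the $\beta$-quantile of $X_0^v$, and put $c=\frac12\min(\beta,1-\beta)$. In both cases,

$$|q(v)-q(v')|\ge c\,|m(v)-m(v')|.\tag{16}$$

This is clear in the first case. In the second it follows from the displayed distribution function, because the density is at most $1$ and so $1-|q(v)|\ge2c$.

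Now choose the $v_i$ as fair signs, independent of each other and of everything else, and condition on all the other randomness. By Borel–Cantelli it may be assumed that, for all $i\ge i_0$, the $i$th pair agrees at times $1,\dots,n_i$. For such $i$, the value $T_{\beta,n_i}$ depends on $v$ only through $v_1,\dots,v_{i-1}$.

By (16), flipping $v_i$ moves $q(v)$ by at least $2c2^{-i}\mu_i$. Hence the event
$$E_i=\big\{|T_{\beta,n_i}-q(v)|\ge c2^{-i}\mu_i\big\}$$
satisfies $P(E_i\mid v_1,\dots,v_{i-1})\ge\frac12$. Lévy's zero–one law then gives $P(\bigcup_{i\ge l}E_i)=1$ for every $l$.

By (15), the upper limit in (14) is almost surely infinite, for each fixed $\beta$ and random $v$. Fubini's theorem supplies a fixed $v$ for which (14) holds. $\square$

**Proof of necessity in Theorem 1(i) and (ii).** Suppose that $I_{\beta,n}$ attains a sequence $(r_n)$ which fails the relevant condition. Apply Lemma 4.3 with $T_{\beta,n}$ the left endpoint of $I_{\beta,n}$. For the resulting process, $I_\beta(F)$ is the single point $q_F(\beta)$. By (1), almost surely for all large $n$,
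$$|T_{\beta,n}-q_F(\beta)|\le\lambda(I_{\beta,n}\Delta I_\beta(F)).$$
The right side is $O(r_n)$ a.s. for almost every $\beta$, contradicting (14). In (ii), the $\phi$-mixing example also belongs to the larger class. $\square$

**Proof of Theorem 2(ii).** Take $B=B^v$ as above with all $v_i=+$, leaving the $n_i$ to be chosen. Let $S=\sum_{t=1}^{n_i}Y_t^{i,+}$. Since $D_{n_i}(Y^i)\le\frac12$, one has $P(S>0)\le P(S<0)+\frac12$. Thus $P(S\le0)\ge\frac14$, and $\operatorname{Var}S\ge n_i^2\mu_i^2/4$.

The conditional expectation of $B_1+\dots+B_{n_i}$ given $Y^{i,+}$ is $2^{-i}S$ plus a constant. Therefore

$$\operatorname{Var}(B_1+\dots+B_{n_i})\ge4^{-i-2}\,\varepsilon_i^2\,n_i\exp\Big(\frac{\varepsilon_i\sqrt{\log n_i}}{50}\Big).$$

Since $g_n=o(\sqrt{\log n})$, each $n_i$ can be taken so large that the right side exceeds $n_i\exp(g_{n_i})$. $\square$

## References

Bradley, R.C. (1981), A sufficient condition for linear growth of variances in a stationary random sequence, *Proc. Amer. Math. Soc.* **83**, 586–589.

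Bradley, R.C. (2005), Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* **2**, 107–144.

Bradley, R.C. (2007), *Introduction to Strong Mixing Conditions*, Vols. 1–3 (Kendrick Press, Heber City, UT).

Darling, D.A. and H. Robbins (1967), Confidence sequences for mean, variance, and median, *Proc. Nat. Acad. Sci. USA* **58**, 66–68.

Duchi, J. and S. Haque (2024), An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794.

Farrell, R.H. (1964), Asymptotic behavior of expected sample size in certain one sided tests, *Ann. Math. Statist.* **35**, 36–72.

Gilat, D. and T.P. Hill (1996), Strongly-consistent, distribution-free confidence intervals for quantiles, *Statist. Probab. Lett.* **29**, 45–53.

Helson, H. and G. Szegő (1960), A problem in prediction theory, *Ann. Mat. Pura Appl.* **51**, 107–138.

Hosking, J.R.M. (1981), Fractional differencing, *Biometrika* **68**, 165–176.

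Howard, S.R. and A. Ramdas (2022), Sequential estimation of quantiles with applications to A/B testing and best-arm identification, *Bernoulli* **28**, 1704–1728.

Hsu, D., S.M. Kakade and T. Zhang (2012), A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.* **17**, no. 52.

Ibragimov, I.A. (1962), Some limit theorems for stationary processes, *Theory Probab. Appl.* **7**, 349–382.

Ibragimov, I.A. (1975), A remark on the central limit theorem for dependent random variables, *Teor. Verojatnost. i Primenen.* **20**, 134–140.

Ibragimov, I.A. and Yu.A. Rozanov (1978), *Gaussian Random Processes* (Springer, New York).

Kolmogorov, A.N. and Yu.A. Rozanov (1960), On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.* **5**, 204–208.

Matsui, M. (2026), Can we further improve the central limit theorem for stationary $\rho$-mixing sequences?, arXiv:2609.04638.

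Ornstein, D.S. and B. Weiss (1990), How sampling reveals a process, *Ann. Probab.* **18**, 905–930.

Peligrad, M. (1982), Invariance principles for mixing sequences of random variables, *Ann. Probab.* **10**, 968–981.

Sen, P.K. (1972), On the Bahadur representation of sample quantiles for sequences of $\phi$-mixing random variables, *J. Multivariate Anal.* **2**, 77–95.

Wendler, M. (2011), Bahadur representation for U-quantiles of dependent data, *J. Multivariate Anal.* **102**, 1064–1079.
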